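# Bias Amplification in Locally Private Regression with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** When users hide missing values behind dummy submissions, the aggregator receives biased gradients. Ono and Minami bound the effect of a bias $b$ on the last iterate by $bD\log(n+1)$, where $n$ is the number of users and $D$ is the diameter of the parameter set. We ask whether additional users can really amplify a bounded bias. They cannot if the aggregator projects after every step. They can if it works from the running sum of the submissions, as dual averaging does, and the curvature of the parameter set then decides by how much. The worst-case amplification has order $\sqrt{\log n}$ on a Euclidean ball, already in dimension five, and order $(\log n)^{1-1/q}$ over $q$-uniformly convex sets. For exponentiated gradient it has order $\log n$, and we find the leading constant. We also give a locally private logistic regression in which a vanishing fraction of missing records drives exponentiated gradient to the worst parameter in the model.

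**Keywords:** missing data, local differential privacy, biased gradients, last iterate, dual averaging

## 1. Introduction

Logistic regression under local differential privacy (LDP) is commonly fitted one user at a time. The aggregator publishes an estimate $\beta^{(i-1)}$, user $i$ returns a randomized gradient, and the aggregator updates the estimate. A user whose record is incomplete must still answer, since silence would be informative. Ono and Minami [1] let that user randomize the zero vector. This protects the user but biases the gradient.

For projected stochastic gradient descent with learning rate $c/\sqrt i$, submissions of norm at most $B$, and bias at most $b$, Theorem 1 of [1] bounds the excess risk of $\beta^{(n)}$ by

$$\Big(\frac{D^2}{c}+cB^2\Big)\frac{2+\log n}{\sqrt n}+bD\log(n+1). \tag{1}$$

The second term grows with $n$. Taken literally, it says that a survey with a few missing records can get worse as it gets larger. We ask whether this can happen, and what determines the rate.

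The answer depends on how the aggregator enforces the parameter constraint. Let $L=1+\log_+(b\Lambda_0/D)$, where $\Lambda_0$ is essentially the sum of the learning rates. For the rates in (1) and fixed $b$, we have $L\sim\frac12\log n$. We obtain the following worst-case bias terms, up to the trivial cap $BD$.

| Update rule | Parameter set | Bias term |
|---|---|---|
| projection after every step | any | $bD$ |
| lazy projection | ball in $\mathbb R^d$, $d\ge5$ | $\Theta(bD\sqrt L)$ |
| lazy projection | worst $q$-uniformly convex set | $\Theta(bDL^{1-1/q})$ |
| exponentiated gradient | simplex | $(1+o(1))\,bDL$ |

The first row is a baseline, and it removes the logarithm from the bias term of (1). The other three rows are our main result. Their upper bounds hold for all learning rates, and their lower bounds hold for all learning rates at most $D/B$. In particular, the two standard ways of running gradient descent on a ball have the same classical regret bound but differ in their sensitivity to bias by an unbounded factor. Section 6.3 shows that amplification also occurs with the logistic loss, actual missing records and actual privacy noise.

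## 2. Local Differential Privacy

A randomizer $\mathcal Q$ is $\epsilon$-LDP if $\Pr(\mathcal Q(v)\in A)\le e^\epsilon\Pr(\mathcal Q(v')\in A)$ for all inputs $v,v'$ and events $A$. In our protocols each user answers once through such a randomizer, so the whole transcript is $\epsilon$-LDP whichever update rule is used.

We use the *private sampling* mechanism of Duchi, Jordan and Wainwright [2]. It is $\epsilon$-LDP on $\{v\in\mathbb R^d:\|v\|_2\le G\}$ and satisfies

$$\mathbb E[\mathcal Q(v)]=v,\qquad \|\mathcal Q(v)\|_2\le CG\sqrt d\,\frac{e^\epsilon+1}{e^\epsilon-1} \tag{2}$$

for an absolute constant $C$.

Let $\sigma(z)=1/(1+e^{-z})$, and let $m_i\in\{0,1\}$ indicate that the record $(x_i,y_i)$ is incomplete. The *dummy submission* of [1] is

$$\tilde g_i=\mathcal Q\Big((1-m_i)\big(\sigma(\langle\beta^{(i-1)},x_i\rangle)-y_i\big)x_i\Big). \tag{3}$$

Privacy makes $\tilde g_i$ large, and missingness makes it biased.

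## 3. Problem Formulation

Like (1), our general results use only the size and the bias of the submissions.

Let $\mathcal B\subset\mathbb R^d$ be compact and convex, with diameter $D>0$ in a norm $\|\cdot\|$ whose dual is $\|\cdot\|_*$. Let $0<b\le B$. The loss $\mathcal L$ is convex and $B$-Lipschitz on $\mathcal B$, with a minimizer $\beta^*$. We write $\mathbb E_{i-1}$ for expectation given the first $i-1$ rounds.

**Definition 1.** *The submissions are admissible if, for each $i$, there is a subgradient $g_i$ of $\mathcal L$ at $\beta^{(i-1)}$, determined by the past, such that*

$$\mathbb E_{i-1}\|\tilde g_i\|_*^2\le B^2,\qquad \|\mathbb E_{i-1}\tilde g_i-g_i\|_*\le b .$$

The bias may change from round to round, as it does when the kind of user who declines to answer changes during a survey.

We study the excess risk $\mathcal E_n=\mathbb E\,\mathcal L(\beta^{(n)})-\mathcal L(\beta^*)$. For deterministic learning rates $\eta_1,\dots,\eta_n>0$, define

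$$\Lambda_i=\eta_n+\sum_{j=i+1}^n\eta_j,\qquad 
\mathcal V_n=\frac{B^2}{2}\Big(\eta_n+\sum_{i=1}^n\frac{\eta_i^2}{\Lambda_i}\Big),\qquad 
L=1+\log_+\frac{b\Lambda_0}{D},$$

where $\log_+=\max\{\log,0\}$. We also put $S=\sum_{i=1}^n\eta_i$, so that $S\le\Lambda_0\le2S$.

Curvature is measured in the Euclidean norm.

**Definition 2.** *Let $q\ge2$ and $0<\kappa\le1$. The set $\mathcal B$ is $(q,\kappa)$-uniformly convex if, for all $w,w'\in\mathcal B$, it contains the ball with center $(w+w')/2$ and radius $\frac{\kappa D}{2}(\|w-w'\|_2/D)^q$.*

Every Euclidean ball is $(2,\frac12)$-uniformly convex.

## 4. LDP-based Aggregation

### 4.1 Stepwise Projection

The rule of [1] uses the Euclidean norm and the Euclidean projection $\Pi$ onto $\mathcal B$. Starting from $\beta^{(0)}\in\mathcal B$, it sets

$$\beta^{(i)}=\Pi(\beta^{(i-1)}-\eta_i\tilde g_i).$$

For this rule we define $F_i(w)=\frac12\|w-\beta^{(i)}\|_2^2$.

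### 4.2 Dual Averaging

Let $\psi$ be continuous and $1$-strongly convex on $\mathcal B$ with respect to $\|\cdot\|$. Dual averaging [3] sets

$$\beta^{(i)}=\mathop{\arg\min}_{w\in\mathcal B}H_i(w),\qquad H_i(w)=\psi(w)+\sum_{j\le i}\eta_j\langle\tilde g_j,w\rangle .$$

It needs only running sums, which has made it popular in private learning [4]. We define $F_i(w)=H_i(w)-H_i(\beta^{(i)})$ and $\Omega=F_0(\beta^*)$. There are two principal cases.

- *Lazy projection* [5] uses the Euclidean norm and $\psi(w)=\frac12\|w-\beta^{(0)}\|_2^2$ with $\beta^{(0)}\in\mathcal B$. Thus $\beta^{(i)}=\Pi(\theta_i)$, where $\theta_i=\beta^{(0)}-\sum_{j\le i}\eta_j\tilde g_j$.
- *Exponentiated gradient* [6] uses the probability simplex, the $\ell_1$ norm and the negative entropy. It starts at the uniform vector and has $D=2$ and $\Omega\le\log d$.

For every rule in this section, $F_i$ is $1$-strongly convex with minimum $0$ at $\beta^{(i)}$. Hence $F_i(w)\ge\frac12\|w-\beta^{(i)}\|^2$. Moreover,

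$$F_i(w)\le F_{i-1}(w)-\eta_i\langle\tilde g_i,\beta^{(i-1)}-w\rangle+\tfrac12\eta_i^2\|\tilde g_i\|_*^2 . \tag{4}$$

For stepwise projection, (4) holds because $\Pi$ is nonexpansive. For dual averaging, it follows from

$$\begin{aligned}H_i(\beta^{(i)})&\ge H_{i-1}(\beta^{(i-1)})+\tfrac12\|\beta^{(i)}-\beta^{(i-1)}\|^2+\eta_i\langle\tilde g_i,\beta^{(i)}\rangle\\&\ge H_{i-1}(\beta^{(i-1)})+\eta_i\langle\tilde g_i,\beta^{(i-1)}\rangle-\tfrac12\eta_i^2\|\tilde g_i\|_*^2 .\end{aligned}$$

## 5. Utility Analysis

**Theorem 1.** *The following bounds hold for all learning rates and all admissible submissions.*

*(i) For stepwise projection,*
$$\mathcal E_n\le bD+\frac{D^2}{2\Lambda_0}+\mathcal V_n .$$

*(ii) For lazy projection on a $(q,\kappa)$-uniformly convex set,*
$$\mathcal E_n\le 11\kappa^{-1/q}\,bD\,L^{1-1/q}+\frac{D^2}{\Lambda_0}+18\mathcal V_n .$$

*(iii) For any dual averaging rule,*
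$$\mathcal E_n\le bD\,L+\frac{\Omega}{\Lambda_0}+\mathcal V_n .$$

We call the first summand of each bound the bias term and the remainder the variance term.

No rule can have a bias term below $bD$. Take a linear loss of slope $b$ along a diameter and let every submission be zero. For the two projection rules, starting at the wrong end of the diameter gives $\mathcal E_n=bD$. So the constant in (i) is optimal. Section 6 treats the sharpness of (ii) and (iii).

The proof tracks the envelope

$$M_i(\lambda)=\min_{w\in\mathcal B}\Big\{\mathcal L(w)-\mathcal L(\beta^*)+\frac{F_i(w)}{\lambda}\Big\}\ \ge0$$

while $\lambda$ shrinks. Since $Br\le r^2/(2\lambda)+\lambda B^2/2$ for every $r$, the Lipschitz property gives

$$\mathcal L(\beta^{(n)})-\mathcal L(\beta^*)\le M_n(\lambda)+\lambda B^2/2. \tag{5}$$

All three parts use the following lemma. Its moving comparison point is due to Zamani and Glineur [7].

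**Lemma 1.** *Let $\lambda>0$, $\mu=\lambda+\eta_i$ and $w\in\mathcal B$. Put $r=\|\beta^{(i-1)}-w\|$ and $\xi=\langle g_i-\tilde g_i,\beta^{(i-1)}-w\rangle$. Then*

$$M_i(\lambda)\le\mathcal L(w)-\mathcal L(\beta^*)+\frac{F_{i-1}(w)}{\mu}+\frac{\eta_i}{\mu}\Big(\xi-\frac{r^2}{2\mu}\Big)+\frac{\eta_i^2\|\tilde g_i\|_*^2}{2\lambda}.$$

*Proof.* Let $\alpha=\eta_i/\mu$ and $w'=(1-\alpha)w+\alpha\beta^{(i-1)}$. Convexity of $\mathcal L$ and strong convexity of $F_{i-1}$ give

$$\mathcal L(w')\le\mathcal L(w)+\alpha\langle g_i,\beta^{(i-1)}-w\rangle,\qquad F_{i-1}(w')\le(1-\alpha)\big(F_{i-1}(w)-\alpha r^2/2\big).$$

Use $w'$ in the minimum defining $M_i(\lambda)$ and apply (4). The claim follows because $\beta^{(i-1)}-w'=(1-\alpha)(\beta^{(i-1)}-w)$ and $(1-\alpha)/\lambda=1/\mu$. □

*Proof of Theorem 1 (iii).* Apply Lemma 1 with $\lambda=\Lambda_i$ and $\mu=\Lambda_{i-1}$, taking for $w$ the minimizer in $M_{i-1}(\Lambda_{i-1})$. Since $\mathbb E_{i-1}\xi\le br$ and $r\le D$,

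$$\mathbb EM_i(\Lambda_i)\le\mathbb EM_{i-1}(\Lambda_{i-1})+\eta_i\min\Big\{\frac{b^2}{2},\frac{bD}{\Lambda_{i-1}}\Big\}+\frac{\eta_i^2B^2}{2\Lambda_i}. \tag{6}$$

The middle terms sum to at most $\int_0^{\Lambda_0}\min\{b^2/2,\,bD/\lambda\}\,d\lambda\le bDL$. We conclude with $M_0(\Lambda_0)\le\Omega/\Lambda_0$ and (5). □

*Proof of Theorem 1 (i).* For this rule $M_k(\Lambda_k)\le D^2/(2\Lambda_k)$ at every time $k$. We may therefore sum (6) from any $k$, which gives

$$\mathcal E_n\le\frac{D^2}{2\Lambda_k}+\frac{b^2\Lambda_k}{2}+\frac{B^2}{2}\Big(\eta_n+\sum_{i>k}\frac{\eta_i^2}{\Lambda_i}\Big).$$

The first two terms add up to $bD+(D-b\Lambda_k)^2/(2\Lambda_k)$. Choose the smallest $k$ with $b\Lambda_k\le D$. If $k=0$, the last fraction is at most $D^2/(2\Lambda_0)$. If $k\ge1$, then $0\le D-b\Lambda_k<b\eta_k$, and the fraction is covered by the unused term $i=k$ of $\mathcal V_n$. If no such $k$ exists, then $D<b\eta_n$, so $\mathcal E_n\le BD\le B^2\eta_n\le\mathcal V_n$. □

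*Proof of Theorem 1 (ii).* We shrink $\lambda$ at half the speed. This leaves a spare negative term, and curvature makes that term proportional to the envelope itself.

Put $U_i=M_i(\Lambda_i/2)$. Fix $i$, write $U=U_{i-1}$, and let $w$ be the minimizer defining $U$. Apply Lemma 1 with $\lambda=\Lambda_i/2$, so that $\mu=(\Lambda_{i-1}+\eta_i)/2$. Put

$$\alpha=\frac{\eta_i}{\mu}\le\min\Big\{1,\frac{2\eta_i}{\Lambda_{i-1}}\Big\},\qquad P=\frac{F_{i-1}(w)}{\Lambda_{i-1}} .$$

Since $F_{i-1}(w)/\mu=2P-\alpha P$, the lemma gives

$$0\le U_i\le U+\Delta+\frac{\eta_i^2\|\tilde g_i\|^2}{\Lambda_i},\qquad \Delta=\alpha(\xi-P). \tag{7}$$

We first bound $P$. The vector $\nu=\theta_{i-1}-\beta^{(i-1)}$ is an outer normal of $\mathcal B$ at $\beta^{(i-1)}$, and

$$F_{i-1}(w)=\tfrac12r^2+\langle\nu,\beta^{(i-1)}-w\rangle .$$

The ball of Definition 2 around the midpoint of $w$ and $\beta^{(i-1)}$ lies in the half-space $\langle\nu,\cdot-\beta^{(i-1)}\rangle\le0$. Hence $\langle\nu,\beta^{(i-1)}-w\rangle\ge\kappa D\|\nu\|(r/D)^q$, and

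$$F_{i-1}(w)\ge\kappa(r/D)^q\big(\tfrac12D^2+D\|\nu\|\big)\ge\kappa(r/D)^qF_{i-1}(\beta^*).$$

Also $U\le2F_{i-1}(\beta^*)/\Lambda_{i-1}$. Therefore

$$\max\Big\{\frac{r^2}{2\Lambda_{i-1}},\ \frac\kappa2\Big(\frac rD\Big)^qU\Big\}\le P\le\frac U2 . \tag{8}$$

Next, let $a=\kappa^{-1/q}bDL^{1-1/q}$ and $\phi(t)=\sqrt{a^2+t^2}$. This function is even, $1$-Lipschitz, and increasing on $[0,\infty)$. By (7) and concavity of the square root,

$$\phi(U_i)\le\phi(U)+\frac{2U\Delta+\Delta^2}{2\phi(U)}+\frac{\eta_i^2\|\tilde g_i\|^2}{\Lambda_i}.$$

By (8), we have $\Delta^2\le2\alpha^2\xi^2+\alpha UP$ and $\mathbb E_{i-1}\xi^2\le(b^2+B^2)r^2\le2B^2\Lambda_{i-1}U$. It follows that

$$\mathbb E_{i-1}\phi(U_i)\le\phi(U)+\alpha\,\frac{U}{\phi(U)}\Big(br-\frac P2\Big)+\frac{9\eta_i^2B^2}{\Lambda_i}. \tag{9}$$

We bound the middle term in two ways. By the first lower bound in (8), $br-P/2\le b^2\Lambda_{i-1}$. By the second, the middle term is positive only if $U>0$ and $r/D<(4bD/(\kappa U))^{1/(q-1)}$. Since $U/\phi(U)\le\min\{1,U/a\}\le(U/a)^{1/(q-1)}$, we get

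$$\frac{U}{\phi(U)}\Big(br-\frac P2\Big)\le bD\Big(\frac{4bD}{\kappa a}\Big)^{1/(q-1)}\le\frac{4a}{L}.$$

The middle terms of (9) therefore sum to at most

$$\int_0^{\Lambda_0}\min\Big\{2b^2,\frac{8a}{L\lambda}\Big\}\,d\lambda\le2bD+8a\le10a .$$

Finally, $\phi(U_0)\le a+D^2/\Lambda_0$ and $U_n\le\phi(U_n)$. Summing (9) and applying (5) proves the claim. □

### 5.1 Variance Terms

For $\eta_i=c/\sqrt i$ we have $\Lambda_i\ge c(n-i+1)/\sqrt n$ and $\Lambda_0\le3c\sqrt n$. Since $\sum_{i\le n}\frac1{i(n+1-i)}\le\frac{2(1+\log n)}{n}$,

$$\mathcal V_n\le cB^2\,\frac{3/2+\log n}{\sqrt n}.$$

Thus the variance term in (i) is no larger than that in (1), and the one in (ii) is larger by at most a constant factor.

### 5.2 Bias Terms

Keep these learning rates and fix $B,D,c$. If $b=n^{-s}$ with $0<s<1/2$, then $L\sim(\frac12-s)\log n$ and the bias terms dominate. On a ball, stepwise projection has excess risk $O(n^{-s})$, whereas the bound for lazy projection is $O(n^{-s}\sqrt{\log n})$. We now show that this difference is real.

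## 6. Worst-case Evaluation

The instances in this section may depend on $n$.

### 6.1 Lazy Projection

**Theorem 2.** *For each $q\ge2$ there are $\kappa_q,c_q>0$ with the following property. Let $0<b\le B$, $D>0$, and $\eta_i\le D/B$ for all $i$. Then there are a $(q,\kappa_q)$-uniformly convex set of diameter $D$, an initial point, a loss, and admissible submissions for which lazy projection has*

$$\mathcal E_n\ge c_q\min\{BD,\ bDL^{1-1/q}\}.$$

*For $q=2$, the set can be taken to be a Euclidean ball in $\mathbb R^d$, for any $d\ge5$.*

The construction first uses the bias to store a long normal vector in the running sum. This vector holds the iterate on the boundary while the bias moves it uphill along a long curve. Turning the normal uses up the store, so we need a long curve along which the normal turns as little as possible.

In this subsection, $\lesssim$ and $\asymp$ hide constants that depend only on $q$.

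**Lemma 2.** *Let $N=16^J$ for an integer $J\ge0$, and put $V=N^{1-1/q}$ and $W=N^{1/q}$. There are a $(q,\kappa_q)$-uniformly convex set $\mathcal B$ of diameter $\asymp1$, a smooth curve $\zeta:[0,1]\to\mathcal B$, and a smooth field $\nu(u)$ of outer normals at $\zeta(u)$ such that*

$$\|\nu\|\lesssim1,\qquad\|\nu'\|\lesssim W,\qquad\|\zeta'\|\asymp V,\qquad\|\zeta''\|\lesssim NV, \tag{10}$$

$$\langle\nu(u),\zeta(u)-\zeta(u+h)\rangle\gtrsim\min\{Nh^2,|h|\}\qquad(u,\,u+h\in[0,1]). \tag{11}$$

*For $q=2$, the set can be a ball in $\mathbb R^d$, for any $d\ge5$.*

*Proof.* Let $\omega_k=16^k$ for $0\le k\le J$, and identify $\mathbb C$ with $\mathbb R^2$. Given $0<|h|\le1$, let $j\le J$ be the largest index with $t:=\omega_j|h|\le\pi$. If $j<J$, then $t>\pi/16$. In all cases $\omega_jh^2\asymp\min\{Nh^2,|h|\}$.

*The case $q=2$.* Define

$$\chi(u)=\Big(\sum_{k\text{ even}}\omega_k^{-1/2}e^{\mathrm i\omega_ku},\ \sum_{k\text{ odd}}\omega_k^{-1/2}e^{\mathrm i\omega_ku}\Big)\in\mathbb R^4 .$$

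Then $\|\chi\|\le4/3$. Let $\mathcal B$ be the ball of radius $2$ about the origin, and let $\zeta=\nu=(\chi,\sqrt{4-\|\chi\|^2})$, padded with zeros if $d>5$. The term $k=J$ of $\chi'$ has norm $\sqrt N$, and the other terms total at most $\sqrt N/3$. Also $\|\chi''\|\lesssim N^{3/2}$. This gives (10).

In $\chi(u+h)-\chi(u)$, the term $k=j$ has norm $2\omega_j^{-1/2}\sin(t/2)$. The lower terms of the same parity total at most $\omega_j^{-1/2}t/15$. The higher ones total at most $2\omega_j^{-1/2}/15$, and they occur only if $t>\pi/16$, in which case $2\sin(t/2)>3/16$.

Since $2\sin(t/2)\ge2t/\pi$, these terms cancel at most a fraction $\pi/30+32/45<5/6$ of the term $k=j$. Hence $\|\chi(u+h)-\chi(u)\|^2\gtrsim\omega_jh^2$. The left side of (11) equals $\frac12\|\zeta(u+h)-\zeta(u)\|^2$, so (11) follows.

*The case $q>2$.* In $\mathbb C^{J+1}$, take

$$\zeta(u)=\big(\omega_k^{-1/q}e^{\mathrm i\omega_ku}\big)_{k},\qquad \nu(u)=\big(\omega_k^{-1+1/q}e^{\mathrm i\omega_ku}\big)_{k}.$$

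Summing geometric series gives (10). The left side of (11) is $\sum_k\omega_k^{-1}(1-\cos\omega_kh)\gtrsim\omega_jh^2$, as required. Splitting the coordinates at $j$ gives $\|\zeta(u+h)-\zeta(u)\|\lesssim\omega_j^{1-1/q}|h|$, and therefore $\|\zeta(u+h)-\zeta(u)\|^q\lesssim\omega_jh^2$.

For a sufficiently small constant $c_0>0$, the curve thus lies in $\mathcal B=\{\Phi\le0\}$, where

$$\Phi(w)=\sup_{u\in[0,1]}\big\{\langle\nu(u),w-\zeta(u)\rangle+c_0\|w-\zeta(u)\|^q\big\}.$$

This set is closed and convex, and $\nu(u)$ is an outer normal at $\zeta(u)$. Its points satisfy $c_0\|w-\zeta(0)\|^{q-1}\le\|\nu(0)\|$, and $\|\zeta(1)-\zeta(0)\|\gtrsim1$. So its diameter is $\asymp1$.

The parallelogram law implies $\|\frac{v+v'}2\|^q+\|\frac{v-v'}2\|^q\le\frac12(\|v\|^q+\|v'\|^q)$. Hence $\Phi(\frac{w+w'}2)\le-c_0\|\frac{w-w'}2\|^q$ for $w,w'\in\mathcal B$. Within distance $1$ of $\mathcal B$, the Lipschitz constant of $\Phi$ is $\lesssim1$. Uniform convexity follows, with $\kappa_q$ independent of $N$. □

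*Proof of Theorem 2.* Let $C$ be a large constant depending on $q$. If $L<C$, the linear example after Theorem 1 suffices. Otherwise, take the largest $N=16^J$ with

$$N\le L/C,\qquad V=N^{1-1/q}\le B/b .$$

Then $V\gtrsim\min\{B/b,L^{1-1/q}\}$. Replacing $(\mathcal B,\mathcal L,\eta_i)$ by $(s\mathcal B,s\mathcal L(\cdot/s),s\eta_i)$ preserves $b$, $B$, $L$ and $\mathcal E_n/D$. We may therefore work on the set of Lemma 2, with $D\asymp1$.

*The loss.* Put $p(u)=V\zeta'(u)/\|\zeta'(u)\|^2$, so that $\|p\|\lesssim1$. Define the affine functions

$$\ell_u(w)=c_1Vu+\langle c_1p(u)+V\nu(u),\,w-\zeta(u)\rangle .$$

They satisfy

$$\begin{aligned}\ell_u(\zeta(u+h))-c_1V(u+h)={}&c_1\langle p(u),\zeta(u+h)-\zeta(u)-h\zeta'(u)\rangle\\&-V\langle\nu(u),\zeta(u)-\zeta(u+h)\rangle .\end{aligned}$$

By (10), the first inner product is $\lesssim V\min\{Nh^2,|h|\}$. By (11), the whole expression is nonpositive for a small constant $c_1>0$.

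Let $\delta=c_2b$, where the constant $c_2\le1$ is chosen below, and set $\mathcal L=\delta\max\{0,\sup_u\ell_u\}$. Then $\mathcal L(\zeta(u))=c_1\delta Vu$, and

$$g(u)=\delta\big(c_1p(u)+V\nu(u)\big)$$

is a subgradient at $\zeta(u)$. The initial point $\beta^{(0)}=\zeta(0)$ is a minimizer, so $0$ is also a subgradient there.

*The submissions.* We prescribe a path

$$\theta(\tau)=\zeta(u(\tau))+\rho(\tau)\nu(u(\tau)),\qquad 0\le\tau\le S,\quad\rho\ge0,$$

whose projection is $\zeta(u(\tau))$. With $\tau_i=\sum_{j\le i}\eta_j$, the submissions $\tilde g_i=-(\theta(\tau_i)-\theta(\tau_{i-1}))/\eta_i$ make $\theta_i=\theta(\tau_i)$.

Let $T$ be the smallest sum of the form $\eta_k+\dots+\eta_n$ with $\delta T\ge e^N$. We check below that it exists and that $T\le S/2$. Since $\delta\eta_i\le D\lesssim1$, we have $\delta T\lesssim e^N$. Put $\rho_0=V(1+\delta T)$.

In the first stage, $0\le\tau\le S-T$, keep $u=0$ and raise $\rho$ linearly from $0$ to $\rho_0$. In the second stage, set

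$$\rho(\tau)=V\big(1+\delta(S-\tau)\big),\qquad u(\tau)=\frac{\log(\rho_0/\rho(\tau))}{\log(\rho_0/V)} .$$

*Admissibility.* In the second stage, $\dot\rho=-\delta V$, $\rho\ge V$, and $0\le\dot u\le\delta V/(\rho N)=\delta/(\rho W)$. Hence

$$\|\dot\theta+\delta V\nu(u)\|=\|\zeta'(u)+\rho\nu'(u)\|\,\dot u\lesssim\delta .$$

During one step, $\delta V\nu(u)$ changes by $\lesssim\delta^2\eta_iV/\rho\lesssim\delta$. Averaging over the step gives

$$\|\tilde g_i-g(u(\tau_{i-1}))\|\lesssim\delta,\qquad\|\tilde g_i\|\lesssim\delta V .$$

The Lipschitz constant of $\mathcal L$ is also $\lesssim\delta V$. None of these implied constants depends on $c_2$. Since $bV\le B$, a small $c_2$ makes the second stage admissible and $\mathcal L$ a $B$-Lipschitz function.

With $c_2$ fixed, we have $bT\lesssim e^N$ and $\rho_0\lesssim Ve^N\le e^{2N}$. On the other hand, $bS\gtrsim e^{L}\ge e^{CN}$. For large $C$, it follows that $T$ exists and $T\le S/2$. It also follows that the first-stage submissions have norm $\rho_0\|\nu(0)\|/(S-T)\le b$, so they are admissible with $g_i=0$.

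The last iterate is $\zeta(1)$. Its excess risk is $c_1c_2bV\gtrsim\min\{B,bL^{1-1/q}\}$. □

In particular, take $\eta_i=c/\sqrt i$ with $c\le D/B$ and fix any $b>0$. For large $n$, the worst-case excess risk of lazy projection on a five-dimensional ball is a constant fraction of $BD$, however small $b$ is. For stepwise projection it tends to $bD$.

### 6.2 Exponentiated Gradient

**Theorem 3.** *For each $\gamma\in(0,\frac14)$ there is a constant $C_\gamma$ with the following property. Let $D=2$, $0<b\le B$, and $\eta_i\le D/B$ for all $i$. On a simplex with at most $1+L/\gamma$ vertices, there are a loss and admissible submissions for which exponentiated gradient has*

$$\mathcal E_n\ge(1-4\gamma)\min\{B,\ bDL\}-C_\gamma b .$$

Thus the leading constant in Theorem 1 (iii) is optimal when $L\to\infty$ and $bDL\le B$.

We use the following notation here and in Section 6.3. Index the coordinates by $0,\dots,K$. For $1\le l\le K$, let $a_l$ be the indicator vector of $\{l,\dots,K\}$, and put

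$$z_l=\langle a_l,\beta\rangle,\qquad s_l=\log(\beta_l/\beta_{l-1}).$$

Initially $s_l=0$. Step $i$ subtracts $\eta_i(\tilde g_{i,l}-\tilde g_{i,l-1})$ from $s_l$. Comparing coordinates with $\beta_{l-1}$ or with $\beta_K$ gives, for $t,H\ge0$,

$$s_j\le t\text{ for all }j>l\ \Longrightarrow\ z_l\le Ke^{s_l+Kt}, \tag{12}$$

$$s_l\ge H\text{ for all }l\ \Longrightarrow\ \min_l z_l=\beta_K\ge1-Ke^{-H}. \tag{13}$$

*Proof of Theorem 3.* Let $\delta=2b\gamma$ and $H=1+\log(K/\gamma)$. Take

$$\mathcal L(\beta)=\delta\sum_{l=1}^K(z_l-\gamma)_+,\qquad g=\delta\sum_{l=1}^K\mathbf 1\{z_l>\gamma\}\,a_l .$$

The minimum of $\mathcal L$ is $0$, and $g$ is a subgradient. The run ends with $K$ consecutive phases. Before phase $1$ the submission is $g$. In phase $l$ it is $g+b(\mathbf 1-2a_l)$. These submissions are admissible if $\delta K+b\le B$.

Before phase $l$, every $s_j$ with $j\ge l$ is nonincreasing, and hence nonpositive. By (12), $s_l$ can decrease only while $s_l>\log(\gamma/K)$. Each decrease is at most $\eta_i\delta\le1$. So $s_l\ge-H$ when phase $l$ begins.

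Let $R_l$ be the sum of the learning rates in phases $l,\dots,K$, with $R_{K+1}=0$. At the end of the run,

$$s_l\ge-H+2b(R_l-R_{l+1})-\delta R_l .$$

This is at least $H$ if $(1-\gamma)R_l\ge R_{l+1}+H/b$. Choose the phases backward from step $n$, each as short as this condition permits. Since $\eta_i\le2/b$,

$$R_l\le\frac{R_{l+1}+(H+2)/b}{1-\gamma},\qquad\text{and so}\qquad bR_1\le\frac{H+2}{\gamma}(1-\gamma)^{-K}.$$

The logarithm of the last expression is at most $K\gamma(1+2\gamma)+C'_\gamma$ for a constant $C'_\gamma\ge0$. When $L>1$, we have $bS\ge b\Lambda_0/2=e^{L-1}$. The phases therefore fit into the run if $K\gamma(1+2\gamma)\le L-1-C'_\gamma$.

Take the largest $K\ge1$ satisfying this inequality and $\delta K+b\le B$. By (13),

$$\mathcal E_n\ge(1-2\gamma)\delta K\ge\frac{1-2\gamma}{1+2\gamma}\min\{B,2bL\}-C_\gamma b,$$

which implies the claim. If there is no such $K$, then $\min\{B,2bL\}\le C_\gamma b$ for a suitable $C_\gamma$, and the claim is trivial. □

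### 6.3 Logistic Regression with Missing Records

The submissions in Theorems 2 and 3 are deterministic. We now use the private protocol (3).

Fix $\epsilon,c>0$, and let $\eta_i=c/\sqrt i$ and $K=\lfloor\frac18\log n\rfloor$. The records are i.i.d. The covariate is uniform on $\{a_1,\dots,a_K\}$, and the label is an independent fair coin. This is a correctly specified logistic model on the simplex, with $\beta^*=(1,0,\dots,0)$. Its excess cross entropy is

$$\frac1K\sum_{l=1}^K\log\cosh(z_l/2). \tag{14}$$

The maximum of (14) over the simplex is $\log\cosh\frac12\approx0.12$.

Put $n_0=\lfloor n/4^K\rfloor$. The survey ends with phases $1,\dots,K$, where phase $l$ has $3\cdot4^{K-l}n_0$ users. In phase $l$, the records with $x_i=a_l$ and $y_i=0$ are missing. No other record is missing. Users submit (3), using private sampling with $G=\sqrt K$.

**Theorem 4.** *In this model each record is missing with probability at most $1/(2K)=O(1/\log n)$. As $n\to\infty$, stepwise projection has $\mathcal E_n\to0$, whereas exponentiated gradient has $\mathcal E_n\to\log\cosh\frac12$.*

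*Proof.* By (2), $\|\tilde g_i\|_2=O(K)$ and $\mathbb E_{i-1}\tilde g_i=\sum_lp_la_l$, where

$$p_l=\frac{\sigma(z_l)-\frac12}{K}\in\Big[0,\frac{z_l}{4K}\Big]\quad\text{outside phase }l,\qquad p_l=-\frac{1-\sigma(z_l)}{2K}\le-\frac1{8K}\quad\text{in phase }l.$$

The bias in phase $l$ is $-\sigma(z_l)a_l/(2K)$, whose Euclidean norm is at most $1/(2\sqrt K)$. Theorem 1 (i) and Section 5.1 give $\mathcal E_n=O(K^{-1/2})$ for stepwise projection.

For exponentiated gradient, the increment of $s_l$ is $-\eta_ip_l$ plus a martingale difference of size $O(\eta_iK)$. Put $t=\log^3n$. Since $\sum_i\eta_i^2K^2=O(\log^3n)$, Azuma's inequality and a union bound apply. With probability tending to one, the sum of these martingale differences over any time interval has absolute value at most $t$, for every $l$. We work on this event.

Before phase $l$, we have $s_j\le t$ for all $j\ge l$. Put $H=Kt+\log n$. By (12), $p_l\le1/(4n)$ whenever $s_l\le-H$ during this period. Consider the last time, up to the start of phase $l$, at which $s_l>-H$. From then until the phase starts, the total downward drift is at most $c/4+S/(4n)\le c$. Hence $s_l\ge-H-c-t$ when phase $l$ begins.

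Let $T_l$ be the sum of the learning rates in phase $l$. The later phases together contain fewer than a third as many users, with smaller learning rates. So $\sum_{j>l}T_j\le T_l/3$. Also $4^K\le n^{1/5}$, so $T_l\ge3cn_0/\sqrt n\ge cn^{3/10}$ for large $n$. At the end of the run,

$$s_l\ge\frac{T_l}{8K}-\frac{T_l}{12K}-H-c-2t\ge n^{1/4}$$

for every $l$, once $n$ is large. By (13), $\min_lz_l\to1$ in probability. Since (14) is bounded, the claim follows. □

The missingness mechanism here is fixed in advance, but it depends on the covariate and drifts over time. It is therefore more general than the label-dependent mechanism modeled in [1].

The drift is essential. If all users share one mechanism, dummy submissions are unbiased for the convex complete-case loss. If the bias is at most $b$ throughout $\mathcal B$, that loss differs from $\mathcal L$ by a $b$-Lipschitz function. Applying Theorem 1 to it with vanishing bias shows that every rule then has a bias term of at most $bD$.

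## 7. Related Work

We discuss last iterates, biased gradients, and the geometry of dual averaging.

The bound (1) adapts the last-iterate argument of Shamir and Zhang [8]. The logarithm in its variance term is necessary for general convex losses [9], even in dimension one [10]. Zamani and Glineur [7] obtain exact deterministic rates, and Liu and Zhou [11] extend their method to stochastic mirror descent. These works assume unbiased gradients. Our Lemma 1 combines the comparison point of [7] with the use of a Moreau envelope as a potential [12]. Parts (i) and (iii) of Theorem 1 are short extensions of these ideas. Part (ii) needs the self-bounding inequality (8).

For bounded gradient errors, Nedić and Bertsekas [13] bound the best objective value attained. Solodov and Zavriev [14] and Bolte et al. [15] describe the limiting behavior of Euclidean subgradient methods, and [15] also bounds averaged values for convex losses. In continuous time, their dynamics decrease the loss whenever the gradient is larger than the bias, which anticipates Theorem 1 (i). Theorems 2–4 show that dual averaging lacks this stability. To our knowledge, neither the amplification nor its dependence on curvature has been established before.

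Curved and uniformly convex sets are known to improve the regret of follow-the-leader [16], [17]. The inequality for normal vectors used in deriving (8) is standard in that literature. Cai et al. [18] trace slow last-iterate convergence in games to algorithms that do not forget, and our lower bounds exploit a similar memory. The curves of Lemma 2 are truncated snowflake embeddings in the manner of Assouad [19]. Increasing a function along a rough curve of nearly critical points goes back to Whitney [20].

## 8. Conclusion

We determined how far a bounded gradient bias can be amplified in the last iterate. The logarithm in the bias term of (1) is unnecessary for stepwise projection and necessary for exponentiated gradient. For lazy projection on uniformly convex sets, its correct power is $1-1/q$. When missingness may drift during a survey, this gives a reason to project after every step if the last iterate is to be reported.

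We have not determined the amplification of lazy projection on balls of dimension two to four, which includes the two-parameter model of [1]. It also remains open whether drifting missingness that depends only on the label can cause amplification.
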